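\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\bo}{\bm\beta^*_{\rm old}}
\newcommand{\bn}{\bm\beta^*_{\rm new}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Quick sensitivity analysis for arbitrary convex losses and\\
its optimal memory cost in linear classification problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a few training instances are added or removed, a theorem of Okumura, Suzuki and Takeuchi confines the updated $L_2$-regularized classifier to a ball that can be computed without the remaining data. We show that, for every convex loss, differentiable or not, this ball can be shrunk by any factor $\eps$ by keeping a weighted sample of the old instances. One sample serves all modifications of a given scale. Its size does not depend on the dimension and is given by a single formula in the modulus of continuity of the derivative of the loss. We prove that the formula is optimal up to logarithmic factors among all data structures, whatever the shape of the modulus. For smooth losses with condition number $\kappa$ it equals $\min\{\kappa^2/\eps^2,\kappa/\eps^4\}$. For the $L_2$-hinge loss a finer argument reduces the size to $\kappa/\eps^2$, and we prove a matching lower bound jointly in $\kappa$, $\eps$ and the dimension.

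\vspace{.1in}
\noindent Incremental Learning, Sensitivity Analysis, Support Vector Machines, Coresets, Space Lower Bounds
\end{abstract}

\section{Introduction}

A classifier trained on a large data set is expensive to retrain, and after a small change of the data it is often enough to know how far its outputs can have moved. Okumura, Suzuki and Takeuchi \cite{OST} answered this question for $L_2$-regularized linear classifiers with a differentiable convex loss. If $k$ instances are added to or removed from $n$ instances in $\mathbb R^d$, their main theorem gives, in time $O(kd)$, an interval containing any linear score $\bm\eta^\top\bn$ of the new classifier. For a Lipschitz loss and bounded inputs, the interval has worst-case length of order $k\|\bm\eta\|/(\lambda n)$, where $\lambda$ is the regularization parameter.

The underlying ball has the old classifier on its boundary. The uncertainty is therefore at least as large as the change being measured, and it grows as $\lambda$ decreases. The remedy offered in \cite{OST} is to take optimization steps on the full training set.

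In this paper we determine how much of the training set must be remembered to make the interval $\eps$ times as long. We store a random sample and use it only to estimate the nonlinear part of the old objective. The required size is
\[
 \tilde O\big(\omega(\tau)^2/\eps^4\big),\qquad
 \tau=\max\{t\le\eps : t\,\omega(t)\le1\},
\]
where $\omega$ is a normalized modulus of continuity of the derivative of the loss and $\tilde O$ hides logarithmic factors. No data structure can use substantially fewer bits. A second bound, for losses whose curvature has no interior peak, is smaller. Table~\ref{tab} lists the consequences.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
loss & parameter $\kappa$ (at least 1) & instances kept\\
\hline\hline
hinge & $\pi/(\lambda\rho)$ & $\kappa^2/\eps^4$\\
$\alpha$-H\"older derivative, constant $L$ & $L\rho^{\alpha-1}/\lambda$ & $\min\{\kappa^2\eps^{2\alpha},\kappa^{2/(1+\alpha)}\}/\eps^4$\\
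$L$-Lipschitz derivative & $L/\lambda$ & $\min\{\kappa^2/\eps^2,\ \kappa/\eps^4\}$\\
$L_2$-hinge & $2/\lambda$ & $\kappa/\eps^2$\\
\hline
\end{tabular}
\caption{Sample sizes that shrink a ball of diameter $\rho$ to diameter $\eps\rho$, for inputs of norm at most one. Here $\pi$ is the fraction of instances whose margin is within $\rho$ of $1$. For small $\eps$ and $\kappa\ge32$, each row is optimal for its class of losses up to logarithmic factors.}
\label{tab}
\end{table}

The linear dependence on $1/\lambda$ in the last row matters when the regularization is weak. With $\lambda=n^{-1/2}$ it gives $\tilde O(\sqrt n/\eps^2)$ instances, while a bound quadratic in $1/\lambda$ would exceed $n$. It cannot be obtained from smoothness alone: the smoothed hinge loss has the same smoothness constant and requires order $\kappa^2/\eps^2$ when $\kappa\le\eps^{-2}$.

The bounds of \cite{OST} have been extended through duality gaps to other regularizers and other kinds of modification \cite{H16,H23}, adapted to kernels \cite{SGS}, and combined with a half-space \cite{Zhou}. These methods do not shrink the region by a prescribed factor without returning to the training data. Influence functions and Newton steps have second-order error \cite{Gio,Koh,RH}, but their guarantees require a regular Hessian, which the hinge and $L_2$-hinge losses lack. When the Hessian is Lipschitz, we improve the worst-case Newton bound by a factor of nearly $\sqrt m$ using $m$ stored instances. Coresets for regularized classification \cite{AMOP} approximate the objective itself, so their error does not decrease with the size of the modification. Sparsifiers for generalized linear models \cite{JLLS} require growth conditions on the terms and have size at least linear in $d$.

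Several of our ingredients are known. The surrogate objective is an importance-weighted form of the knowledge-adaptation prior of Khan and Swaroop \cite{KS}, and it uses the same control variate as SVRG \cite{JZ}. Chaining in the empirical maximum norm follows Rudelson \cite{Rud} and Srebro, Sridharan and Tewari \cite{SST}. Encoding bits in the Fourier transform of data on a hypercube is in the spirit of the subspace sketch lower bounds \cite{LWW,And}, and probing many independent blocks with one query resembles \cite{LMTU}. Our contributions are the sharp uniform analysis of the surrogate's minimizer and the matching lower bounds for the updated classifier.

The paper proceeds as follows. \S\ref{sec:setup} sets up the problem and defines the surrogate. \S\ref{sec:main} states the main theorem and applies it to the three tasks of \cite{OST}. \S\ref{sec:tight} adds second-order information, \S\ref{sec:lower} gives the lower bounds, and \S\ref{sec:conc} concludes. Proofs are collected in Appendix~\ref{app}.

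\section{Preliminaries and basic idea}\label{sec:setup}

\subsection{Problem setup}

The old training set is $\{(\bm x_i,y_i)\}_{i\in[n]}\subset\mathbb R^d\times\{-1,+1\}$. A modification adds $n_A$ instances indexed by $\cA$ and removes $n_R$ instances indexed by $\cR\subset[n]$. Put $k=n_A+n_R$ and $n_{\rm new}=n+n_A-n_R$. The old classifier is
\[
 \bo=\arg\min_{\bm\beta}\ P_{\rm old}(\bm\beta),\qquad
 P_{\rm old}(\bm\beta)=\frac1n\sum_{i\in[n]}\ell(y_i,\bm x_i^\top\bm\beta)+\frac\lambda2\|\bm\beta\|^2 .
\]
The objective $P_{\rm new}$ and its minimizer $\bn$ are defined in the same way from the modified set. We assume only that $\ell$ is finite and convex in its second argument.

Write $\ell_i(t)=\ell(y_i,\bm x_i^\top\bo+t)$. If $\ell_i$ is not differentiable, $\ell_i'$ denotes a fixed selection of subgradients. By optimality, the selections can be made so that $\sum_{i\in[n]}\ell_i'(0)\bm x_i=-\lambda n\bo$. Then
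\[
 \bm g=\frac1{n_{\rm new}}\Big(\sum_{i\in\cA}\ell_i'(0)\bm x_i-\sum_{i\in\cR}\ell_i'(0)\bm x_i+\lambda(n_A-n_R)\bo\Big)
\]
is a subgradient of $P_{\rm new}$ at $\bo$. Let $W=\|\bm g\|/\lambda$. Theorem~1 of \cite{OST} states, for differentiable losses, that
\begin{equation}\label{eq:ost}
 \big|\bm\eta^\top\bn-\bm\eta^\top(\bo-\bm g/(2\lambda))\big|\le\tfrac12W\|\bm\eta\|
 \qquad\text{for all }\bm\eta\in\mathbb R^d .
\end{equation}
The \emph{tightness} of these bounds, meaning the length of the interval, is $W\|\bm\eta\|$. For any convex loss, strong convexity gives $\|\bn-\bo\|\le W$.

\subsection{The modulus of a training set}

Fix a scale $\rho>0$. Choose a probability vector $(p_i)_{i\in[n]}$ and a concave nondecreasing function $\omega:[0,2]\to[0,\infty)$ such that
\begin{equation}\label{eq:mod}
 \|\bm x_i\|\,\big|\ell_i'(\rho\|\bm x_i\|s)-\ell_i'(\rho\|\bm x_i\|t)\big|\le\lambda\rho\,np_i\,\omega(|s-t|)
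 \qquad(i\in[n],\ s,t\in[-1,1]).
\end{equation}
We allow $\omega(0)>0$, so such a pair always exists. Suppose that $\|\bm x_i\|\le1$. If the derivative of the loss is $\alpha$-H\"older with constant $L$, we may take uniform $p_i$ and $\omega(t)=L\rho^{\alpha-1}t^\alpha/\lambda$. For the hinge loss we may take $p_i$ uniform on the $\pi n$ instances with margin within $\rho$ of $1$, and $\omega\equiv\pi/(\lambda\rho)$. This constant is $O(1/\lambda)$ when $\pi=O(\rho)$.

We call a modification \emph{admissible} if
\begin{equation}\label{eq:adm}
 W\le\rho,\qquad n/2\le n_{\rm new}\le2n,\qquad \omega(1)\sum_{i\in\cR}p_i\le\tfrac14 .
\end{equation}
In the examples above, the last condition holds if $n_R\le\lambda n/(4L)$ for an $L$-Lipschitz derivative, and if $\rho\ge4n_R/(\lambda n)$ for the hinge loss.

\subsection{The surrogate objective}

Let $\Lambda_i(t)=\ell_i(t)-\ell_i(0)-\ell_i'(0)t\ge0$. The optimality of $\bo$ gives
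\[
 nP_{\rm old}(\bo+\bm\delta)=nP_{\rm old}(\bo)+\frac{\lambda n}2\|\bm\delta\|^2+\sum_{i\in[n]}\Lambda_i(\bm x_i^\top\bm\delta).
\]
The bounds \eqref{eq:ost} use only the convexity of the last sum. We estimate the sum instead. Draw a sample $S=(i_1,\dots,i_m)$ independently from $(p_i)$, and store these instances together with $p_i$ and $\ell_i'(0)$. When a modification arrives, form
\begin{equation}\label{eq:sur}
 \tilde F(\bm\delta)=\frac{\lambda n}2\|\bm\delta\|^2+\frac1m\sum_{j=1}^m\frac{\Lambda_{i_j}(\bm x_{i_j}^\top\bm\delta)}{p_{i_j}}
 +\sum_{i\in\cA}\ell_i(\bm x_i^\top\bm\delta)-\sum_{i\in\cR}\ell_i(\bm x_i^\top\bm\delta)+\frac{\lambda(n_A-n_R)}2\|\bo+\bm\delta\|^2 .
\end{equation}
Let $\tilde{\bm\delta}$ be any point of the ball $\|\bm\delta\|\le\rho$ that minimizes $\tilde F$ over this ball to within $\lambda n\rho^2\eps^2/200$, and put $\tilde{\bm\beta}=\bo+\tilde{\bm\delta}$.

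\section{Quick sensitivity analysis with prescribed tightness}\label{sec:main}

Throughout, $C$ and $c_0$ denote positive absolute constants whose values may change between occurrences.

\begin{theo}\label{th:main}
Assume \eqref{eq:mod}, let $\eps\in(0,1]$, and define $M$ in either of the following ways.
\begin{itemize}
\item[(a)] For any convex loss, $M=\omega(\tau)^2/\eps^4$, where $\tau=\max\{t\in(0,\eps]:t\,\omega(t)\le1\}$.
\item[(b)] Suppose that $\omega(t)=\kappa t$ with $\kappa>0$. Suppose also that, for some $K\ge1$ and every $i\in[n]$, a version of the almost everywhere defined derivative $\ell_i''$ satisfies
\begin{equation}\label{eq:peak}
 \ell_i''(t_2)\le K\max\{\ell_i''(t_1),\ell_i''(t_3)\}\quad\text{whenever }-\rho\|\bm x_i\|\le t_1\le t_2\le t_3\le\rho\|\bm x_i\|.
\end{equation}
Then $M=K^2\kappa/\eps^2$.
\end{itemize}
If $m\ge C(1+M)\log^3(2+M)$, then with probability at least $3/4$ the sample has the following property. For every admissible modification and every $\bm\eta\in\mathbb R^d$,
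\begin{equation}\label{eq:main}
 \bm\eta^\top\tilde{\bm\beta}-\tfrac12\eps\rho\|\bm\eta\|\ \le\ \bm\eta^\top\bn\ \le\ \bm\eta^\top\tilde{\bm\beta}+\tfrac12\eps\rho\|\bm\eta\| .
\end{equation}
Moreover, there is a deterministic test, using only the old training set, that accepts the sample with probability at least $3/4$ and accepts only samples with this property.
\end{theo}

The proof is given in Appendix~\ref{app}. The $L_2$-hinge loss has a monotone second derivative, so it satisfies \eqref{eq:peak} with $K=1$. The logistic loss satisfies it with $K=\exp(\rho\max_i\|\bm x_i\|)$, because $|\ell_i'''|\le\ell_i''$.

The tightness of \eqref{eq:main} is $\eps\rho\|\bm\eta\|$. If one sample is stored for each dyadic $\rho$ in the range of interest, a query reads only the sample with $\rho/2<W\le\rho$. Its interval is then at most $2\eps$ times as long as \eqref{eq:ost}. The modification may depend on the sample and on earlier answers.

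Taking the median of $\bm\eta^\top\tilde{\bm\beta}$ over $O(\log(1/\delta))$ independent samples lowers the failure probability to $\delta$, still for all modifications at once. Redrawing until the test accepts makes the bounds certain, as those of \cite{OST} are. The test is linear in $n$ but exponential in $m$, $\omega(1)$ and $1/\eps$, so it is mainly of theoretical interest.

\subsection{Computational cost}

A value and a subgradient of $\tilde F$ cost $O((k+m)d)$. Suppose that all inputs have norm at most one.

If the loss has an $L$-Lipschitz derivative, take uniform $p_i$ and $\omega(t)=\kappa t$ with $\kappa=L/\lambda\ge1$. For admissible modifications, $\tilde F$ is then strongly convex with condition number $O(\kappa)$; see \eqref{eq:psi}. Accelerated projected gradient descent finds $\tilde{\bm\delta}$ in $O(\sqrt\kappa\log(2\kappa/\eps))$ steps. In particular, for fixed $L$ and $\lambda$, the choice $m=k$ keeps the cost $O(kd)$ of \cite{OST} up to a logarithm and tightens the bounds by a factor of nearly $\sqrt k$.

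If the loss is $G$-Lipschitz, $\rho\ge Gk/(\lambda n)$ and $\cR=\emptyset$, the projected subgradient method for strongly convex functions takes $O((1+\omega(1))^2/\eps^2)$ steps.

Removing instances with a nonsmooth loss can make $\tilde F$ nonconvex. Theorem~\ref{th:main} still holds, but we have no polynomial-time minimization algorithm in this case. The difficulty disappears if $\cR$ is chosen independently of the sample. One then omits from \eqref{eq:sur} the sampled terms that belong to $\cR$, and replaces each removed loss by $\ell_i(0)+\ell_i'(0)t$. This surrogate is convex, and \eqref{eq:main} holds with probability at least $3/4$ for that $\cR$ and all admissible additions.

\subsection{Coefficients, class labels and leave-one-out cross-validation}

Substituting coordinate vectors and inputs for $\bm\eta$ in \eqref{eq:main} gives the following.

\begin{coro}
For a sample with the property in Theorem~\ref{th:main} and any admissible modification, every coefficient of $\bn$ is confined to an interval of length $\eps\rho$. The new label of a test input $\bm x$ is determined by \eqref{eq:main} whenever $|\bm x^\top\bn|>\eps\rho\|\bm x\|$.
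\end{coro}

For leave-one-out cross-validation, take $\rho=\max_i\|\ell_i'(0)\bm x_i+\lambda\bo\|/(\lambda(n-1))$. With the $L_2$-hinge loss, $\|\bm x_i\|\le1$ and $8/n\le\lambda\le1$, all $n$ folds are admissible. A single sample of size $\tilde O(1/(\lambda\eps^2))$ then decides every fold whose held-out score exceeds $\eps\rho$ in absolute value.

\section{Tightening the bounds via second-order information}\label{sec:tight}

Suppose that all inputs have norm at most one and that the second derivative of the loss is $L_3$-Lipschitz. The standard worst-case error bound for one Newton step is then $O(L_3\rho^2/\lambda)$; see \cite{Koh,RH}. That method stores a $d\times d$ matrix. If we store such a matrix as well, the sample has to represent only the remaining variation of the curvature.

\begin{coro}\label{co:newton}
Let $h_i=\min_{|t|\le\rho}\ell_i''(t)$ and $p_i=1/n$. In \eqref{eq:sur}, replace $\Lambda_i(t)$ by $\Lambda_i(t)-h_it^2/2$ and add $\frac12\bm\delta^\top(\sum_{i\in[n]}h_i\bm x_i\bm x_i^\top)\bm\delta$. Then Theorem~\ref{th:main}(a) holds with $\omega(t)=2L_3\rho t/\lambda$. Consequently $m\ge C$ stored instances give tightness
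\[
 C\,\frac{L_3\rho^2}{\lambda}\,\frac{\log^{3/2}m}{\sqrt m}\,\|\bm\eta\|
\]
whenever this is at most $\rho\|\bm\eta\|$.
\end{coro}

\section{Optimality of the memory cost}\label{sec:lower}

Fix the loss and $\lambda,\rho,n,d$. An \emph{$\eps$-scheme} for a family of training sets encodes each of them as a bit string. From the string, $\bo$, the modified instances and $\bm\eta$, it outputs an interval of length at most $\eps\rho\|\bm\eta\|$. The scheme may be randomized and may take unlimited time. For each training set, with probability at least $1/2$, its intervals must contain $\bm\eta^\top\bn$ for all admissible modifications and all $\bm\eta$.

As functions of the margin $t$, the hinge, $L_2$-hinge and smoothed hinge losses are $(1-t)_+$, $(1-t)_+^2$ and $(1-t)_+^2-(-t)_+^2$, respectively.

\begin{theo}\label{th:lower}
There is an absolute constant $\eps_0>0$ such that the following hold for $0<\eps\le\eps_0$.
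\begin{itemize}
\item[(a)] Let $\omega\ge0$ be any concave nondecreasing function on $[0,2]$ with $\omega(1)\ge32$, and define $\tau$ as in Theorem~\ref{th:main}. For the smoothed hinge loss there are $\lambda,\rho,n,d$ and a family of training sets satisfying \eqref{eq:mod} on which every $\eps$-scheme needs at least
\[
 c_0\,\frac{\omega(\tau)^2}{\eps^4\log^{16}(1/\eps)}\quad\text{bits.}
\]
If $\omega$ is constant, the same is true for the hinge loss.
\item[(b)] Let $\lambda\le1/8$ and $d\ge C\log(1/(\lambda\eps))$. For the $L_2$-hinge loss there are $\rho,n$ and a family of training sets in the unit ball of $\mathbb R^d$ on which every $\eps$-scheme needs at least
\[
 c_0\,\frac{d}{\lambda\eps^2\log^{8}(1/\eps)}\quad\text{bits,}
\]
even if it has to handle only the addition of a single instance.
\end{itemize}
\end{theo}

The proof is given in Appendix~\ref{app}. An instance in the family for (a) is specified by logarithmically many bits, and an instance in the family for (b) by $O(d)$ bits. On these families the samples of Theorem~\ref{th:main}(a) and (b) therefore match the lower bounds in bits, up to logarithmic factors.

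\section{Conclusions and future works}\label{sec:conc}

We showed that quick sensitivity bounds can be made arbitrarily tight for every convex loss, and we determined the worst-case memory this requires in terms of the modulus $\omega$. We also determined it for the $L_2$-hinge loss, which is cheaper than its smoothness class. Part (a) of the lower bound concerns a class of losses in unrestricted dimension, so particular losses or small dimensions may allow smaller summaries. We have not optimized constants or run experiments. Two algorithmic questions remain open: whether a sample can be certified in polynomial time, and whether adaptive removals under a nonsmooth loss can be handled in polynomial time at the optimal sample size.

\appendix
\section{Proofs}\label{app}

Let $\BB$ be the Euclidean unit ball. We begin with a standard chaining estimate.

\begin{prop}\label{pr:chain}
Let $\bm z_1,\dots,\bm z_{2m}\in\BB$ and $\|\bm u\|_Z=\max_j|\bm z_j^\top\bm u|$. Consider a Rademacher process indexed by a subset of $\BB\times\BB$ that vanishes at one index. Suppose that its increment between $(\bm u,\bm w)$ and $(\bar{\bm u},\bar{\bm w})$ has standard deviation at most $a(\|\bm u-\bar{\bm u}\|_Z+\|\bm w-\bar{\bm w}\|_Z)$. Then the expected supremum of its absolute value is at most $Ca\log^{3/2}(4m)$.
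\end{prop}

\begin{proof}
Let $N(t)$ be the covering number of $\BB$ at radius $t$ in $\|\cdot\|_Z$. Dudley's entropy bound \cite[Ch.~11]{LT} gives $Ca\int_0^1\sqrt{\log N(t)}\,dt$. The dual Sudakov inequality \cite[\S3.3]{LT} states that $t\sqrt{\log N(t)}\le C\,\E\|\bm\gamma\|_Z$ for a standard Gaussian vector $\bm\gamma$, and the right side is at most $C\sqrt{\log(4m)}$. A volume argument in the span of the $\bm z_j$ gives $\log N(t)\le2m\log(3/t)$. Use the first bound for $t\ge m^{-1/2}$ and the second for smaller $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: normalization.}
Put $\bm z_i=\bm x_i/\|\bm x_i\|$ and $f_i(s)=\Lambda_i(\rho\|\bm x_i\|s)/(\lambda\rho^2np_i)$ for $s\in[-1,1]$. If $\bm x_i=\bm0$ or $p_i=0$, the numerator vanishes by \eqref{eq:mod}, and we set $\bm z_i=\bm0$ and $f_i=0$. Let $\phi_i$ be the derivative of $f_i$ induced by $\ell_i'$. It is nondecreasing, has modulus $\omega$, and satisfies $\phi_i(0)=f_i(0)=0$.

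Write $\E_p$ and $\E_S$ for averages over $i$ under $(p_i)$ and over the sample. Define the nonnegative convex functions
\[
 D(\bm u)=\E_pf_i(\bm z_i^\top\bm u),\qquad \tilde D(\bm u)=\E_Sf_i(\bm z_i^\top\bm u)\qquad(\bm u\in\BB).
\]
Divide $n_{\rm new}P_{\rm new}(\bo+\rho\bm u)$ and $\tilde F(\rho\bm u)$ by $\lambda\rho^2n$, and subtract their values at $\bm0$. The results are $P=D+\Psi$ and $\tilde P=\tilde D+\Psi$, where, with $\nu=n_{\rm new}/n$,
\begin{equation}\label{eq:psi}
 \Psi(\bm u)=\frac\nu2\|\bm u\|^2+\frac{\nu}{\lambda\rho}\bm g^\top\bm u+D_{\cA}(\bm u)-\sum_{i\in\cR}p_if_i(\bm z_i^\top\bm u).
\end{equation}
Here $D_{\cA}(\bm u)=\sum_{i\in\cA}\Lambda_i(\rho\bm x_i^\top\bm u)/(\lambda\rho^2n)$ is convex and nonnegative.

For an admissible modification, $P$ is $\frac12$-strongly convex and is minimized at $\bm u^*=(\bn-\bo)/\rho\in\BB$. Since $f_i\le\omega(1)$, we have $\Psi\ge-\nu/2-1/4\ge-5/4$ on $\BB$. In case (b) the last sum in \eqref{eq:psi} has a $\frac14$-Lipschitz gradient, so $\Psi$ is $\frac14$-strongly convex. The point $\tilde{\bm u}=\tilde{\bm\delta}/\rho$ minimizes $\tilde P$ over $\BB$ to within $\eps^2/200$. We must show that $\|\tilde{\bm u}-\bm u^*\|\le\eps/2$.

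Let $\tau_0=\max\{t\in(0,1]:t\omega(t)\le1\}$, $\sigma=\omega(\tau_0)$ and $V=\eps^2\sqrt M$. In case (a), $V=\min\{\omega(\eps),\sigma\}$, and concavity gives $\omega(\eps)\ge\eps\omega(1)\ge\eps\sigma$. In case (b), $V=K\eps\sqrt\kappa$ and $\sigma\le\sqrt\kappa$. Thus in both cases
\begin{equation}\label{eq:sv}
 \eps\sigma\le V .
\end{equation}

\emph{Step 2: three scalar inequalities.}
We drop the index $i$. First,
\begin{equation}\label{eq:s1}
 \phi(s)^2\le\sigma^2(2+4f(s)).
\end{equation}
If $\tau_0=1$, then $|\phi|\le\sigma$. Otherwise $\sigma\tau_0=1$, and concavity gives $\omega(t)\le\sigma+\sigma^2t$. Suppose that $y=|\phi(s)|>\sigma$. At distance $r$ from $s$ towards $0$ we have $|\phi|\ge y-\sigma-\sigma^2r$. This lower bound reaches zero for some $r\le|s|$, because $\phi(0)=0$. Integration gives $f(s)\ge(y-\sigma)^2/(2\sigma^2)$, which implies \eqref{eq:s1}.

Second, in case (b), the same integration applied to the $\kappa$-Lipschitz function $\phi-\phi(s)$ gives
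\begin{equation}\label{eq:s2}
 f(t)-f(s)-\phi(s)(t-s)\ge(\phi(t)-\phi(s))^2/(2\kappa).
\end{equation}

Third, for $s,t\in[-1,1]$ write $\Delta=t-s$, $Y=f(t)-f(s)$ and $e=|\phi(t)-\phi(s)|$. Use bars for a second pair $\bar s,\bar t$, assume $|\Delta|,|\bar\Delta|\le2\eps$, and put $\Phi=|\phi(s)|+|\phi(t)|+|\phi(\bar s)|+|\phi(\bar t)|$. We claim that
\begin{equation}\label{eq:s3}
 |Y-\bar Y|\le\Gamma|s-\bar s|+\Phi|\Delta-\bar\Delta|,\qquad
 \Gamma=\begin{cases}\min\{2\omega(\eps),\Phi\}&\text{in case (a)},\\ K(e+\bar e)&\text{in case (b)}.\end{cases}
\end{equation}
If $\Delta\bar\Delta\le0$, then $|Y|+|\bar Y|\le\Phi(|\Delta|+|\bar\Delta|)=\Phi|\Delta-\bar\Delta|$. Otherwise we may assume $|\Delta|\le|\bar\Delta|$, so that $\bar s+\Delta$ lies between $\bar s$ and $\bar t$. We have
\[
 Y-\bar Y=\int_{\bar s}^{s}\big(\phi(r+\Delta)-\phi(r)\big)\,dr+\big(f(\bar s+\Delta)-f(\bar t)\big).
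\]
The last bracket is at most $\Phi|\Delta-\bar\Delta|$ in absolute value. The integrand is at most $\omega(2\eps)\le2\omega(\eps)$ in absolute value. It is also at most $\Phi$, because $\phi$ is monotone and $r,r+\Delta$ lie in the convex hull of $s,t,\bar s,\bar t$. In case (b), \eqref{eq:peak} gives $\phi'(r+y)\le K(\phi'(s+y)+\phi'(\bar s+y))$ for $y$ between $0$ and $\Delta$. Integration over $y$ bounds the integrand by $K(e+|\phi(\bar s+\Delta)-\phi(\bar s)|)\le K(e+\bar e)$. This proves \eqref{eq:s3}.

\emph{Step 3: a sufficient condition on the sample.}
For $\bm u,\bm v\in\BB$, let $Y_i,e_i$ be the above quantities at $s=\bm z_i^\top\bm u$ and $t=\bm z_i^\top\bm v$. Put
\[
 X(\bm u,\bm v)=(\E_S-\E_p)Y_i,\qquad
 Q(\bm u,\bm v)=\begin{cases}0&\text{in case (a)},\\ (\E_S+\E_p)e_i^2/\kappa&\text{in case (b)}.\end{cases}
\]
For $\mu\in\{1,2\}$, call $(\bm u,\bm v)$ a \emph{$\mu$-witness} if $D$ and $\tilde D$ are at most $3\mu$ at both points and
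\[
 \|\bm u-\bm v\|\le\mu\eps,\qquad Q(\bm u,\bm v)\le\mu\eps^2,\qquad |X(\bm u,\bm v)|>\eps^2/(64\mu).
\]
This notion does not involve the modification, and every $1$-witness is a $2$-witness. We show that \eqref{eq:main} holds if there is no $1$-witness.

The set $\cT=\{\bm u\in\BB:D(\bm u)\le3,\ \tilde D(\bm u)\le3\}$ is convex and contains $\bm0$. Given $\bm u,\bm v\in\cT$, cut the segment between them greedily into maximal pieces with length at most $\eps$ and $Q\le\eps^2$. Each piece but the last attains one of these two limits. Since every $\phi_i$ is monotone, the values of $Q$ on the pieces sum to at most $Q(\bm u,\bm v)$. There are therefore at most $1+\|\bm u-\bm v\|/\eps+Q(\bm u,\bm v)/\eps^2$ pieces. As $X$ is additive along the segment,
\begin{equation}\label{eq:tele}
 64\,|X(\bm u,\bm v)|\le\eps^2+\eps\|\bm u-\bm v\|+Q(\bm u,\bm v)\qquad(\bm u,\bm v\in\cT).
\end{equation}

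By \eqref{eq:s2}, $Q(\bm0,\bm u)\le12$ on $\cT$. Hence \eqref{eq:tele} gives $|\tilde D-D|<1$ on $\cT$. It follows that $\cT$ contains every $\bm u\in\BB$ with $\min\{D(\bm u),\tilde D(\bm u)\}\le2$. Indeed, otherwise the segment from $\bm0$ to $\bm u$ would contain a point of $\cT$ where one function equals $3$ and the other is at most $2$. Since $\Psi\ge-5/4$ and $P(\bm0)=\tilde P(\bm0)=0$, the set $\cT$ contains $\bm u^*$, $\tilde{\bm u}$ and every exact minimizer of $\tilde P$ over $\BB$.

In case (a), let $r=\|\tilde{\bm u}-\bm u^*\|$. Then
\[
 \frac{r^2}4\le P(\tilde{\bm u})-P(\bm u^*)\le\frac{\eps^2}{200}+|X(\bm u^*,\tilde{\bm u})|\le\frac{2\eps^2+\eps r}{64},
\]
which gives $r\le\eps/2$.

In case (b), let $\bm v^*$ be the exact minimizer of $\tilde P$ over $\BB$, and let $r=\|\bm v^*-\bm u^*\|$. The two optimality conditions, the strong convexity of $\Psi$ and \eqref{eq:s2} give
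\[
 P(\bm v^*)-P(\bm u^*)\ge\frac{r^2}8+\frac{\E_pe_i^2}{2\kappa},\qquad
 \tilde P(\bm u^*)-\tilde P(\bm v^*)\ge\frac{r^2}8+\frac{\E_Se_i^2}{2\kappa}.
\]
Adding them yields $|X(\bm u^*,\bm v^*)|\ge r^2/4+Q(\bm u^*,\bm v^*)/2$. With \eqref{eq:tele} this gives $16r^2\le\eps^2+\eps r$, so $r\le0.3\eps$. Strong convexity of $\tilde P$ gives $\|\tilde{\bm u}-\bm v^*\|\le0.2\eps$. Again $\|\tilde{\bm u}-\bm u^*\|\le\eps/2$.

\emph{Step 4: a $2$-witness exists with probability at most $1/4$.}
Suppose that $S$ has a $2$-witness, fix one, and draw an independent sample $S'$. By \eqref{eq:s1} and \eqref{eq:sv}, $\E_pY_i^2\le C\eps^2\sigma^2\le CV^2$. Chebyshev's inequality and the choice of $m$ give $|(\E_{S'}-\E_p)Y_i|\le\eps^2/256$ with probability at least $9/10$.

Let $\bar\E$ be the average over the $2m$ pooled indices. Let $\cZ$ consist of the pairs in $\BB\times\BB$ such that
\[
 \|\bm u-\bm v\|\le2\eps,\quad \bar\E f_i(\bm z_i^\top\bm u)\le60,\quad \bar\E f_i(\bm z_i^\top\bm v)\le60,\quad\text{and, in case (b),}\quad\bar\E e_i^2\le20\kappa\eps^2 .
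\]
By Markov's inequality, the witness belongs to $\cZ$ with probability at least $7/10$. So with probability at least $1/2$ over $S'$, we have $\sup_{\cZ}|(\E_S-\E_{S'})Y_i|>\eps^2/256$.

The set $\cZ$ is unchanged when $i_j$ and $i_j'$ are exchanged. With independent uniform signs $\varsigma_j$, we therefore obtain
\begin{equation}\label{eq:sym}
 \Pr(\text{a $2$-witness exists})\le\frac{512}{\eps^2}\,\E\sup_{\cZ}\Big|\frac1m\sum_{j=1}^m\varsigma_j(Y_{i_j}-Y_{i_j'})\Big| .
\end{equation}
Condition on both samples, and index a pair in $\cZ$ by $\bm u$ and $\bm w=(\bm v-\bm u)/(2\eps)\in\BB$. For two pairs in $\cZ$, \eqref{eq:s1} gives $\bar\E\Phi_i^2\le C\sigma^2$. In both cases we also have $\bar\E\Gamma_i^2\le CV^2$. Thus \eqref{eq:s3} and \eqref{eq:sv} imply
\[
 \big(\bar\E(Y_i-\bar Y_i)^2\big)^{1/2}\le CV\big(\|\bm u-\bar{\bm u}\|_Z+\|\bm w-\bar{\bm w}\|_Z\big).
\]
The process in \eqref{eq:sym} vanishes at $(\bm0,\bm0)$, so Proposition~\ref{pr:chain} applies with $a=CV/\sqrt m$. The right side of \eqref{eq:sym} is at most $C\sqrt{M/m}\,\log^{3/2}(4m)$. This is at most $1/4$ if the constant in the theorem is large enough.

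\emph{Step 5: the test.}
Let $\|\bm u\|_*^2=(\E_p+\E_S)(\bm z_i^\top\bm u)^2$. The functions $D,\tilde D,X,Q$ are $C\omega(1)$-Lipschitz in each argument with respect to $\|\cdot\|_*$. Put $r=\lceil C(1+\omega(1))^2/\eps^4\rceil$. Let $U$ be spanned by the sampled $\bm z_i$ and the leading $\min\{r,d\}$ eigenvectors of $\E_p\bm z_i\bm z_i^\top$.

This matrix has trace at most one. Hence projection onto $U$ moves each point of $\BB$ by at most $r^{-1/2}$ in $\|\cdot\|_*$, and it does not increase Euclidean distances. Projecting, and then rounding to an $r^{-1/2}$-net of $\BB\cap U$, therefore turns a $1$-witness into a $2$-witness. The test accepts if no pair of net points is a $2$-witness. It is sound by Step~3, and it accepts with probability at least $3/4$ by Step~4. Its cost is $n\,{\rm poly}(d)\,r^{O(r+m)}$.
\end{proof}

For the variant in \S\ref{sec:main} with a fixed $\cR$, apply the same proof with $f_i=0$ for $i\in\cR$. This deletes the same terms from $D$ and from the subtracted sum in \eqref{eq:psi}, so $P$ is unchanged.

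\begin{proof}[Proof of Corollary~\ref{co:newton}]
On $[-\rho,\rho]$, the second derivative of $\Lambda_i(t)-h_it^2/2$ lies in $[0,2L_3\rho]$. Define $f_i$ from these functions, so that $\phi_i$ has the stated modulus. Then \eqref{eq:psi} gains the term $\sum_{i\in[n]\setminus\cR}h_i(\bm x_i^\top\bm u)^2/(2\lambda n)$. This term is convex and nonnegative, so it can be absorbed into $D_{\cA}$, and the preceding proof applies. Finally, $M\le\omega(\eps)^2/\eps^4=(2L_3\rho/(\lambda\eps))^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In this proof $\ell$ is a function of the margin and all labels are $+1$. Replacing any instance $(\bm x,+1)$ by $(-\bm x,-1)$ would change nothing. We use one construction for both parts. Its parameters are $q=\lceil4\log_2(1/\eps)\rceil$, a power of two $N$ with $4\le N\le2^q$, positive integers $H,B,J,d'$, reals $h>0$ and $\lambda\le1/8$, and a rational $\pi\in(0,1/2]$. We set $\rho=504q^2h\sqrt{HB}$.
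\begin{itemize}
\item In case (a), $J=d'=1$ and $h=4$. Let $\psi(s)=\mathbf 1[s>0]$ and $\psi_{\max}=1$. Let $\gamma=1$ for the hinge loss and $\gamma=2$ for the smoothed hinge loss. Put $\zeta_0=1$ and $\zeta_l=2(-1)^l$ for $l\ge1$.
\item In case (b), $H=B=1$, $J=\lceil1/\lambda\rceil$ and $\pi=1/2$. Let $\psi(s)=s_+$, $\psi_{\max}=2q$ and $\gamma=2h$. Put $\zeta_0=2$ and $\zeta_l=8l(-1)^l$ for $l\ge1$.
\end{itemize}
In both cases $-\ell'(1-hs)=\gamma\psi(s)$ for $|s|\ge1/4$, and
\begin{equation}\label{eq:par}
 \sum_{l=0}^q\zeta_l\,\psi(t-l+\tfrac12)=(-1)^t\qquad(t=0,\dots,q).
\end{equation}
In case (b), this is the identity $\frac{2(1-z)^2}{(1+z)^2}\cdot\frac{1+z}{2(1-z)^2}=\frac1{1+z}$ between generating functions. Put $\chi=\pi\gamma/(\lambda\rho J)$. In Step~5 we choose the parameters so that
\begin{gather}
 \sqrt\lambda\,\rho\le\tfrac14,\qquad 2\sqrt\lambda\,\eps\rho\le h/8,\qquad (4032q^2\eps)^2B\le\tfrac1{32},\label{eq:c1}\\
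 \chi\Big(2\psi_{\max}\sqrt\lambda+\frac{\psi_{\max}}{2\sqrt{HB}}+\frac1{\sqrt{HN}}\Big)\le\frac1{21},\label{eq:c2}\\
 N<N_*:=\frac{\chi^2}{(1536q^2\eps)^2H}.\label{eq:c3}
\end{gather}

\emph{Step 1: the training sets.}
A training set encodes an array $\xi$ of vectors $\bm\xi_{g,b,j}(\bm c)\in\{-1,1\}^{d'}$, where $g\in[H]$, $b\in[B]$, $j\in[J]$ and $\bm c\in\{0,1\}^{\log_2N}$. The array has $T=HBJNd'$ entries. Write $\hat{\bm\xi}_{g,b,j}(\bm c)=\sum_{\bm c'}(-1)^{\bm c^\top\bm c'}\bm\xi_{g,b,j}(\bm c')$, and call $\xi$ \emph{flat} if all coordinates of these transforms are at most $3\sqrt{qN}$ in absolute value.

By Hoeffding's inequality, at least half of all sign vectors of length $N$ satisfy this bound. So there are at least $2^{T-T/N}\ge2^{3T/4}$ flat arrays. A Hamming ball of radius $T/8$ has at most $2^{0.55T}$ points. We can thus fix a family of at least $2^{T/5}$ flat arrays, any two of which differ in at least $T/8$ entries.

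Choose unit vectors $\bm v_1,\dots,\bm v_J$ in dimension $O(\log2J)$ with pairwise inner products at most $1/2$; normalized random sign vectors have this property with positive probability. For $l\in\{0,\dots,q\}$ put
\[
 \bm a(j,\bm c,l)=(\bm v_j,\bm c,l,1),\qquad \bm r(j,\bm c)=\big(2(q+1)\bm v_j,\ \bm c,\ -1,\ \tfrac12-2(q+1)\big).
\]
Then $\|\bm a\|\le2q$ and $\|\bm r\|\le6q$. The product $\bm a(j',\bm c',l)^\top\bm r(j,\bm c)$ equals $\bm c^\top\bm c'-l+\frac12$ if $j'=j$, and is at most $-\frac12$ otherwise.

The input space has one coordinate $\bm e_0$ and $H$ disjoint groups of coordinates. Each group consists of $B$ blocks of the dimension of $\bm a$, and $d'$ \emph{payload} coordinates. For each $(g,b,j,\bm c,l)$ define a \emph{coding vector} whose only nonzero parts are
\[
 2\sqrt\lambda\ \text{ on }\bm e_0,\qquad \frac{\bm a(j,\bm c,l)}{4q}\ \text{ on block }(g,b),\qquad \frac{\zeta_l\,\bm\xi_{g,b,j}(\bm c)}{16q\sqrt{d'}}\ \text{ on the payload of group }g.
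\]
There are $M_0=HBJN(q+1)$ coding vectors, each of norm at most one. A fraction $\pi$ of the training set consists of equally many copies of each. Half of the training set consists of copies of the \emph{anchor} $\sqrt\lambda\,\bm e_0$, and the rest are zero vectors.

For every $\xi$ we have $\bo=\bm e_0/(2\sqrt\lambda)$. Indeed, at this point the coding vectors have margin $1$, where $0$ is a subgradient, and the anchors have margin $1/2$, where $\ell'=-1$.

\emph{Step 2: probes.}
A \emph{probe} is a point $\bm\beta_0=\bo+\bm\delta_0$, where $\bm\delta_0$ is supported on the blocks. On each block it equals either $-4qh\,\bm r(j,\bm c)$, with $(j,\bm c)$ depending on the block, or $-4qh(\bm0,\bm0,0,-\frac12)$. We call the block \emph{on} in the first case and \emph{off} in the second. Note that $\|\bm\delta_0\|\le\rho/21$. At a probe, each coding vector has margin $1-hs$ with $|s|\ge\frac12$. Moreover, $s\le-\frac12$ unless its block is on and its index $j$ is the selected one.

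Let $\bm G_\xi$ be the contribution of the coding vectors to $\nabla P_{\rm old}(\bm\beta_0)$, so that $\nabla P_{\rm old}(\bm\beta_0)=\lambda\bm\delta_0+\bm G_\xi$. By \eqref{eq:par}, the payload part of $\bm G_\xi$ in group $g$ is
\begin{equation}\label{eq:pay}
 -\frac{\pi\gamma}{16qM_0\sqrt{d'}}\sum_{b\text{ on}}\hat{\bm\xi}_{g,b,j_{g,b}}(\bm c_{g,b}).
\end{equation}
At most $N(q+1)$ coding vectors per block contribute, each with $\psi\le\psi_{\max}$. Using flatness for the payload, we see that the $\bm e_0$ part, the block part and the payload part of $\bm G_\xi/(\lambda\rho)$ are bounded in norm by the three respective terms of \eqref{eq:c2}. Hence $\|\nabla P_{\rm old}(\bm\beta_0)\|\le2\lambda\rho/21$.

\emph{Step 3: every probe is an updated classifier.}
Take $\theta\in[\frac5{21}\sqrt\lambda\rho,\frac6{21}\sqrt\lambda\rho]$ with $\theta n$ an integer, replicating the training set if necessary. Then $\theta\le1/14$. Since $\bm\delta_0\perp\bo$, we have $\|\bm\beta_0\|\le0.51/\sqrt\lambda$. So $\bm w=\nabla P_{\rm old}(\bm\beta_0)+\theta\lambda\bm\beta_0$ has norm at most $0.91\,\theta\sqrt\lambda$.

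On margins at most $0.51$, the function $-\ell'$ is continuous and at least $0.98$. The intermediate value theorem gives a nonnegative multiple $\bm x_+$ of $\bm w$ such that
\[
 \|\bm x_+\|\le\sqrt\lambda,\qquad \bm w+\theta\,\ell'(\bm x_+^\top\bm\beta_0)\,\bm x_+=\bm0 .
\]
This is the optimality condition for $\bn=\bm\beta_0$ after adding $\theta n$ copies of $\bm x_+$ to the training set of $\xi$. Since $|\ell'(\bm x_+^\top\bo)|\le3$, we have $W\le3.5\,\theta/\sqrt\lambda\le\rho$. The addition is thus admissible for every training set in the family.

\emph{Step 4: distinct arrays need distinct strings.}
Fix the randomness of the scheme so that it succeeds on at least half of the family. Suppose that two of these arrays, $\xi$ and $\xi'$, receive the same string. Let $y_{g,b}$ and $y_g$ be the fractions of their entries that differ in block $(g,b)$ and in group $g$. By Parseval's identity, each block has a pair $(j,\bm c)$ with
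\[
 \|\hat{\bm\xi}_{g,b,j}(\bm c)-\hat{\bm\xi}'_{g,b,j}(\bm c)\|\ge2\sqrt{y_{g,b}Nd'}\ge2y_{g,b}\sqrt{Nd'} .
\]
Select these pairs. In case (a) the differences are scalars, and in each group we switch on only the blocks whose sign has the larger total. In case (b) we switch on the single block. For the resulting probe, \eqref{eq:pay} shows that the payload part of $\bm G_\xi-\bm G_{\xi'}$ in group $g$ has norm at least
\begin{equation}\label{eq:gap}
 \frac{\pi\gamma}{16qM_0}\,y_gB\sqrt N\ \ge\ \frac{\lambda\rho\chi\,y_g}{32q^2H\sqrt N}.
\end{equation}

Apply to both training sets the addition that Step~3 provides for $\xi$. The new classifiers, $\bm\beta_0$ and $\bm\beta'$, receive the same interval for every $\bm\eta$. Hence $\|\bm\beta'-\bm\beta_0\|\le\eps\rho$.

Call a group \emph{stable} if $\bm\beta'-\bm\beta_0$ has norm at most $h/8$ on its coordinates. By \eqref{eq:c1}, at most $(8\eps\rho/h)^2\le H/32$ groups are unstable. The $y_g$ of the stable groups therefore sum to at least $H/16$. Let $\Pi$ be the projection onto the payloads of the stable groups. By \eqref{eq:gap}, the Cauchy--Schwarz inequality and \eqref{eq:c3},
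\begin{equation}\label{eq:contra}
 \|\Pi(\bm G_\xi-\bm G_{\xi'})\|\ge\frac{\lambda\rho\chi}{512q^2\sqrt{HN}}>3\lambda\eps\rho .
\end{equation}

Now let $F'=(1+\theta)P_{\rm new}$ be the updated objective for $\xi'$. Its gradient at $\bm\beta_0$ is $\bm G_{\xi'}-\bm G_\xi$, and $\bm\beta'$ minimizes it. Between these two points, the margins of the coding vectors in stable groups change by at most $h/4$, by \eqref{eq:c1}. The margin of $\bm x_+$ stays at most $0.76$. Thus $F'$ is differentiable at $\bm\beta'$ in the coordinates selected by $\Pi$, and these partial derivatives vanish. Their change between $\bm\beta_0$ and $\bm\beta'$ has three sources.
\begin{itemize}
\item The regularizer contributes at most $(1+\theta)\lambda\eps\rho$.
\item The added instances contribute at most $2\theta\lambda\eps\rho$.
\item The coding vectors contribute nothing in case (a). In case (b), only those with the selected $j$ can be active, and they contribute at most $(2\pi/J)\eps\rho\le\lambda\eps\rho$.
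\end{itemize}
The total is less than $3\lambda\eps\rho$, which contradicts \eqref{eq:contra}. The scheme therefore needs at least $T/5-2$ bits.

\emph{Step 5: the parameters.}
We always take $N$ to be the largest power of two below $N_*$.

In case (b), $\chi=1/(504q^2\lambda J)$ is of order $q^{-2}$. So $N$ is of order $\eps^{-2}q^{-8}$ and lies in $[4,2^q]$ for small $\eps$. The left side of \eqref{eq:c2} is at most $3q\chi\le1/21$. Take $n$ large, and choose $h$ so that $\frac5{21}\sqrt\lambda\rho=1/n$. Then \eqref{eq:c1} holds for small $\eps$, and Step~3 adds a single instance. The coordinates outside the payload number $O(\log(1/(\lambda\eps)))$, so we may take $d'\ge d/2$. Hence $T\ge c_0d/(\lambda\eps^2q^8)$, which proves (b).

The same construction works for the smoothed hinge loss. For large $n$, the parameter $h$ is so small that all coding margins considered above are positive, and there the two losses agree. The bounds used for the anchors and for $\bm x_+$ hold for both losses.

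In case (a), put $V=\omega(\tau)$, so that $V\tau\le1$. With a large absolute constant $C_1$, choose
\[
 B=\Big\lfloor\frac1{32(4032q^2\eps)^2}\Big\rfloor,\qquad H=\lceil\eps^2/\tau^2\rceil,\qquad \chi=\frac{V}{C_1q^2}.
\]
Then $1\le\rho\le1/\tau$, and $\sqrt{HB}\ge c_0/(q^2\tau)\ge c_0V/q^2$. Also, $N_*$ is of order $V^2\tau^2/(\eps^4q^8)$ and is at most $\eps^{-4}\le2^q$.

Suppose first that $N_*>4$. In \eqref{eq:c2}, the second term is at most $1/63$ by the choice of $C_1$. The third is $O(q^2\eps)$, which is at most $1/63$ for small $\eps$. Choose $\lambda$ so small that the first term is at most $1/63$, that \eqref{eq:c1} holds, and that $\pi=\lambda\rho\chi/\gamma$ is a rational number at most $1/2$.

To verify \eqref{eq:mod}, spread probability $1/2$ uniformly over the anchors and $1/2$ uniformly over the coding instances. The anchors require the modulus $2t$, and $\omega(t)\ge16t$ on $[0,2]$. For the smoothed hinge loss, the coding instances require
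\[
 2\chi\min\{\rho t,1\}\le V\min\{t/\tau,1\}\le\omega(t).
\]
For the hinge loss they require the constant $2\chi\le V$. Finally, $T=HBN\ge c_0V^2/(\eps^4q^{12})$, as needed.

Suppose now that $N_*\le4$, so that $V\tau=O(\eps^2q^4)$. For small $\eps$ this forces $V\tau<1$, and hence $\tau=\eps$ and $V=O(\eps q^4)$. This is impossible when $\omega$ is a constant at least $32$, so we need only treat the smoothed hinge loss. Use the construction of case (b) with $\lambda=1/8$ and $d'=1$. Under uniform sampling it has modulus $16t\le\omega(t)$, and it gives $T\ge c_0/(\eps^2q^8)\ge c_0V^2/(\eps^4q^{16})$. This completes the proof of (a).
\end{proof}

\end{document}
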